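# Nearly Tight Size and Memory Bounds for Recurrent Neural Networks Predicting the Edge Clique Cover Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) of polynomial size that read the adjacency matrix of an $n$-vertex graph can be learned from polynomially many samples. On this ground, they have been proposed as predictors of the NP-hard edge clique cover number (ECCN). Such a guarantee helps only if the network is large enough to express a good predictor. We determine how large it must be when the label is rescaled to $[0,1]$ and a small constant error is tolerated.

First, a recurrent predictor needs $\Theta(n^2)$ bits of state, even when the vertices arrive in random order. This bound is unconditional. Second, under the non-uniform Exponential Time Hypothesis (ETH), a ReLU RNN with real weights of up to doubly exponential magnitude needs $2^{n^{2-o(1)}}$ units for infinitely many $n$. This nearly matches a table of all graphs. Below either threshold, there is a distribution on which no network asymptotically improves on a constant prediction.

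The proofs pack $\Theta(n^2)$ Boolean constraints into the ECCN of one $n$-vertex graph. Together with a perfectly rectangular PCP of quasi-linear size, this also shows that, under ETH, approximating the ECCN within $\varepsilon n^2$ takes time $2^{n^{2-o(1)}}$. The best previous bound that we know of is $2^{\Omega(n)}$, for exact computation.

## 1 Introduction

The error of a learned predictor has two parts. The estimation error is its distance from the best network of the chosen architecture, and the approximation error is the error of that best network. Akpinar, Kratzwald and Feuerriegel (2019) bound the first part for RNNs that predict solutions to combinatorial graph problems. Their size-adaptive RNN has $n$ units per layer, and its single-layer version is learnable from $\tilde{\mathcal O}(n^6/\varepsilon^2)$ samples, a vanishing share of the $2^{\binom n2}$ possible inputs. They report good predictions of the ECCN on small random graphs and consider it plausible that adding layers eventually gives sufficient accuracy.

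The approximation error remained open. NP-hardness says little about it: a regression model need not be exact, and some NP-hard problems become easy once the label is rescaled to $[0,1]$. The maximum cut, for example, can be estimated within $\varepsilon n^2$ from a constant number of vertices (Goldreich et al., 1998). Even a size of $2^{\mathcal O(n)}$ would keep the sample complexity far below the number of graphs. This leads to our research questions: *How large must an RNN be to predict the ECCN with small error on every input distribution? What is the sample complexity of a network class of that size?*

### 1.1 Contributions

**Complexity of the label.** Our bounds rest on a reduction that uses a constant fraction of the adjacency matrix.

1. *A dense reduction.* We map a 3-CNF formula with $n^2/\log^{\mathcal O(1)}n$ clauses to an $n$-vertex graph. Its ECCN takes one of two values, $\Omega(n^2)$ apart, according to whether the formula is satisfiable (Theorem 2.4). Under ETH, the exponent $n^2$ of exhaustive search is therefore optimal up to logarithmic factors, even for additive error $\varepsilon n^2$.

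**Recurrent networks as predictors.** We derive two lower bounds, both for distributions that are invariant under relabeling the vertices.

2. *Memory.* A recurrent predictor with at most $cn^2$ bits of state improves on the best constant by only $\mathcal O(1/n)$ (Theorem 3.1). This is optimal, as $\binom n2$ bits store the graph. It covers the size-adaptive RNN of any depth with up to $cn$ bits per unit.

3. *Size and sample complexity.* Under non-uniform ETH, real-valued ReLU networks with $2^{n^2/\log^c n}$ units do no better (Theorem 3.3). The least width of an accurate single-layer class and its sample complexity are both $2^{n^{2-o(1)}}$ for infinitely many $n$ (Corollary 3.4).

Like the bounds of Akpinar et al., ours concern the worst case over distributions. They are asymptotic, and the tolerated error is a small absolute constant that we do not optimize.

### 1.2 Comparison with existing work on lower bounds

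**Estimation vs. approximation.** Capacity bounds for recurrent and ReLU networks control the estimation error at a given size (Koiran and Sontag, 1998; Bartlett et al., 2019). They do not say which size a task requires. We determine that size for the ECCN.

**Linear vs. quadratic exponent.** The ECCN is NP-hard (Orlin, 1977; Kou et al., 1978), even to approximate within a factor $n^{\Omega(1)}$ (Lund and Yannakakis, 1994). The reduction of Cygan et al. (2016) uses linearly many vertices and gives the bound $2^{\Omega(n)}$ under ETH. Larger exponents are rare among graph problems. Rainbow coloring needs time $2^{\Omega(n^{3/2})}$ (Kowalik et al., 2016). List edge coloring needs time $2^{\Omega(n^2)}$ (Kowalik and Socała, 2018), but its input includes a list for each edge. Both are bounds for exact computation. Ours holds for a plain graph and survives an additive error $\varepsilon n^2$.

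**Almost vs. perfectly rectangular proofs.** Bhangale et al. (2020) introduced rectangular probabilistically checkable proofs (PCPs). The proof is a matrix, and independent random strings select the rows and the columns of the queries. Their short PCP shares a small part of the randomness between rows and columns, which would shrink our gap to $o(n^2)$. Theorem 2.3 has no shared randomness. It does not provide their sublinear verification time or randomness-oblivious predicates, which we do not need.

### 1.3 Organization

Section 2 states the embedding and the dense reduction. Section 3 applies them to RNNs, and Section 4 concludes. Appendix A credits further related work, and Appendix B contains the full proofs.

## 2 Encoding constraints in the edge clique cover number

### 2.1 Mathematical preliminaries

**Graphs.** Let $\mathcal G_n$ be the set of simple graphs on $[n]=\{1,\dots,n\}$. The ECCN $\operatorname{ecc}(G)$ is the least number of cliques of $G$ that cover all its edges. It is at most $n^2/4$ (Erdős et al., 1966), and dynamic programming over edge sets computes it in time $2^{\mathcal O(n^2)}$. We write $d(\cdot,\cdot)$ for Hamming distance and take logarithms to base 2.

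**Hypotheses.** ETH asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas with at most $N$ clauses cannot be decided in time $\mathcal O(2^{\delta N})$. Non-uniform ETH asserts that, for some $\delta>0$ and infinitely many $N$, no Boolean circuit of size $2^{\delta N}$ decides it. Both follow from the usual versions in terms of variables by the sparsification lemma (Impagliazzo et al., 2001).

**Definition 2.1 (Rectangular system).** A *rectangular system* $\Psi$ of *order* $m$ and *arity* $q$ consists of

1. a matrix $Z$ of Boolean variables,
2. nonempty sets $I_1,\dots,I_m$ of at most $q$ rows and $J_1,\dots,J_m$ of at most $q$ columns, and
3. for each $(r,s)\in[m]^2$, a predicate $\psi_{rs}$ on the submatrix $Z[I_r\times J_s]$.

Items 1 and 2 form the *frame*. We write $\operatorname{cost}(\Psi)$ for the minimum number of violated predicates over all assignments to $Z$.

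### 2.2 The dense reduction

#### 2.2.1 From rectangular systems to graphs

The first theorem stores $m^2$ predicates on $\mathcal O(m)$ vertices and preserves the cost exactly.

**Theorem 2.2 (Embedding).** *For each $q$ there is a constant $K$ with the following property. Given a system $\Psi$ of order $m$ and arity $q$, and $n\ge Km$, one can compute in polynomial time a graph $G_\Psi\in\mathcal G_n$ and an integer $k$ such that*
$$\operatorname{ecc}(G_\Psi)=k+\operatorname{cost}(\Psi).$$
*Moreover, there are nonempty vertex sets $V_{rs}$ such that*

1. *changing $\psi_{rs}$ changes only adjacencies between vertices of $V_{rs}$,*
2. *$|V_{rs}|\le 4\cdot2^{|I_r||J_s|}$, and*
3. *$V_{rs}\cap V_{r's'}=\emptyset$ whenever $r\ne r'$ and $s\ne s'$.*

*The integer $k$ and the sets $V_{rs}$ depend only on $n$ and the frame.*

*Proof.* We pass to a vertex clique cover problem on a product of two sparse graphs and represent its vertices by edges of $G_\Psi$; see Appendix B.2. ∎

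#### 2.2.2 From formulas to rectangular systems

**Theorem 2.3 (Perfectly rectangular PCP).** *There are constants $q,c,\gamma>0$ such that, for large $N$, a 3-CNF formula $\varphi$ with at most $N$ clauses can be mapped in polynomial time to a rectangular system $\Psi$ of arity $q$ and order $m\le\sqrt N\log^cN$, where*

1. *the frame depends only on $N$,*
2. *$\operatorname{cost}(\Psi)=0$ if $\varphi$ is satisfiable, and*
3. *$\operatorname{cost}(\Psi)\ge\gamma m^2$ otherwise.*

*Proof.* We route the variables of an ordinary short PCP along rows and columns and test all lines with one fixed query pattern; see Appendix B.3. ∎

**Theorem 2.4 (Dense reduction).** *There are constants $c,\gamma>0$ such that the following holds for large $N$. Given a 3-CNF formula $\varphi$ with at most $N$ clauses and $n\ge\sqrt N\log^cN$, one can compute in time polynomial in $n$ a graph $G\in\mathcal G_n$ and an integer $k$, depending only on $N$ and $n$, such that*
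$$\operatorname{ecc}(G)=\begin{cases}k&\text{if }\varphi\text{ is satisfiable},\\ k+\lceil\gamma n^2\rceil&\text{otherwise.}\end{cases}$$
*If the second case only requires $\operatorname{ecc}(G)>k$, then $n=\mathcal O(\sqrt{N\log N})$ vertices suffice.*

*Proof.* See Appendix B.4. ∎

**Corollary 2.5.** *Under ETH, the ECCN cannot be computed in time $2^{o(n^2/\log n)}$. With the constants of Theorem 2.4, it cannot be approximated within additive error $\gamma n^2/3$ in time $2^{n^2/\log^{2c+1}n}$.*

*Proof.* Take the smallest $n$ allowed by Theorem 2.4. Either algorithm would decide satisfiability in time $2^{o(N)}$. ∎

## 3 Application to learning the edge clique cover number with RNNs

### 3.1 Problem statement

The label of $G\in\mathcal G_n$ is $\eta(G)=4\operatorname{ecc}(G)/n^2\in[0,1]$. For a distribution $P$ on $\mathcal G_n$, a predictor $g$ has population error
$$\operatorname{err}_P(g)=\mathbb E_{G\sim P}\big[(g(G)-\eta(G))^2\big].$$
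The best constant prediction has error $\operatorname{Var}_P(\eta)$. We call $P$ *exchangeable* if it is invariant under permutations of the vertices.

We use the architecture of Akpinar et al. (2019). A layer of width $a$ reads the entries $x_1,\dots,x_{n^2}$ of the adjacency matrix row by row and computes
$$h^i=(b+W^Th^{i-1}+U^Tx_i)_+\in\mathbb R^a .$$
The initial state $h^0$ counts as a parameter. Each further layer reads the final state of the preceding layer as a sequence, and an affine unit produces the output. The network is *size-adaptive* if each layer has width $n$.

### 3.2 Lower bound on memory

A predictor has *$\mu$ bits of memory* if it reads the rows in order and carries one of at most $2^\mu$ states from each row to the next. Its updates and output may be arbitrary functions and may depend on the row index.

**Theorem 3.1.** *There are constants $c,C>0$ such that, for all large $n$, some exchangeable distribution $P_n$ on $\mathcal G_n$ satisfies $\operatorname{Var}_{P_n}(\eta)\ge c$ and*
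$$\operatorname{err}_{P_n}(g)\ge\operatorname{Var}_{P_n}(\eta)-C/n$$
*for every predictor $g$ with at most $cn^2$ bits of memory.*

*Proof.* By Theorem 2.2, the ECCN can express the distance from a linear code whose dual has minimum weight $\Omega(n^2)$; see Appendix B.5. ∎

Only the first layer of the RNN reads the graph. If its state is stored with $p$ bits per unit, the theorem forces $ap=\Omega(n^2)$, whatever the depth, weights and activation functions. For real-valued states, a stability condition takes the place of finite precision.

**Corollary 3.2.** *Fix either the Euclidean or the maximum norm, and let $\rho\ge1$ and $\Lambda\ge2$. Suppose that the first layer satisfies $\|W^T\|\le\rho$ in operator norm and $\|b\|,\|U^T\|,\|h^0\|\le\Lambda$. Suppose also that the output is a $\Lambda$-Lipschitz function of $h^{n^2}$. There is an absolute constant $c'>0$ such that*
$$a\big(\log(an\Lambda)+n^2\log\rho\big)\le c'n^2$$
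*implies $\operatorname{err}_{P_n}(g)\ge\operatorname{Var}_{P_n}(\eta)-\mathcal O(1/n)$.*

*Proof.* See Appendix B.5. ∎

The parameter restrictions of Akpinar et al. for the single-layer network allow $\rho=1$ and $\Lambda=2$. That network therefore fails in exact arithmetic as well.

### 3.3 Lower bound on size and sample complexity

The next bound needs neither finite precision nor stability.

**Theorem 3.3.** *Assume non-uniform ETH. There are constants $c,\varepsilon_0>0$ such that the following holds for infinitely many $n$, with $S=2^{n^2/\log^cn}$. Some exchangeable distribution $Q_n$ on $\mathcal G_n$ satisfies $\operatorname{Var}_{Q_n}(\eta)\ge2\varepsilon_0$ and*
$$\operatorname{err}_{Q_n}(g)\ge\operatorname{Var}_{Q_n}(\eta)-3/S$$
*for every recurrent or feed-forward ReLU network $g$, of any depth, with at most $S$ units and real parameters in $[-2^S,2^S]$.*

*Proof.* We combine Theorem 2.4 with the minimax theorem; see Appendix B.6. ∎

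Let $\mathcal F_a$ be the class of single-layer RNNs of width $a$ with parameters in $[-2^a,2^a]$ and output clipped to $[0,1]$. We call it *$\varepsilon$-adequate* if, for every distribution $P$ on $\mathcal G_n$, it contains some $g$ with $\operatorname{err}_P(g)\le\varepsilon$.

As in Akpinar et al., $M_L(\varepsilon,\delta)$ denotes the sample complexity of a learning algorithm $L$. With that many samples or more, $L$ exceeds the least error in the class by more than $\varepsilon$ with probability below $\delta$, for every distribution of inputs and labels.

**Corollary 3.4.** *The class $\mathcal F_a$ is $0$-adequate for $a=1+n^22^{\binom n2}$. Under non-uniform ETH, there is a constant $c$ such that, for infinitely many $n$, every $\varepsilon_0$-adequate class $\mathcal F_a$ and every learning algorithm $L$ for it satisfy*
$$a\ge2^{n^2/\log^cn}\qquad\text{and}\qquad M_L\big(\tfrac1{16},\tfrac1{16}\big)\ge2^{n^2/\log^cn}.$$

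*Proof.* See Appendix B.6. ∎

### 3.4 Discussion of findings

**Sample complexity and the number of graphs.** At constant accuracy, any class of $[0,1]$-valued functions on $\mathcal G_n$ can be learned from $2^{\mathcal O(n^2)}$ samples. By Corollary 3.4, an adequate class saves at most a polylogarithmic factor in this exponent. The polynomial sample complexity of the size-adaptive RNN thus comes with a constant approximation error.

**Random graphs as a benchmark.** For fixed edge probability, an Erdős–Rényi graph has $\eta=\Theta(1/\log^2n)$ with high probability (Frieze and Reed, 1995). The error of a constant prediction then already tends to zero. Good performance on such graphs is consistent with our bounds and does not indicate accuracy on other distributions.

## 4 Conclusion

Predicting the rescaled ECCN with small constant error on all distributions requires $\Theta(n^2)$ bits of recurrent memory. Under non-uniform ETH, it also requires $2^{n^{2-o(1)}}$ units, and an adequate single-layer class has sample complexity $2^{n^{2-o(1)}}$. Both bounds arise because the clique covers of an $n$-vertex graph can encode $\Theta(n^2)$ interacting constraints. We leave open whether the logarithmic factors in the exponent and the bound on the weights in Theorem 3.3 can be removed.

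## A Related work on network size and proof techniques

**Network size for combinatorial problems.** Hertrich and Skutella (2023) construct small RNNs with approximation guarantees for knapsack. Lower bounds through communication complexity are known for message-passing networks (Loukas, 2020) and for finite-precision RNNs (Bhattamishra et al., 2024). Theorem 3.1 also bounds the information that crosses a cut. Its new feature is that a quadratic bound persists at additive error $\varepsilon n^2$ and under random vertex order.

**Reductions and PCPs.** We use the expander replacement of Papadimitriou and Yannakakis (1991), the conflict graph of Feige et al. (1996), and a variant of the forcing gadget of Orlin (1977). Orlin represents each vertex by an edge with two new endpoints. Lemma B.1 makes these edges share endpoints, which gives the quadratic saving. Routing is an established tool for PCPs (Polishchuk and Spielman, 1994; Dinur and Meir, 2011), as is the decomposition into row and column checks (Meir, 2016). Query patterns that do not depend on the instance appear in Feige and Jozeph (2012).

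**Hard distributions.** The Fourier estimate in Appendix B.5 is close in spirit to Haramaty et al. (2018), and random partitions of the input were studied by Chakrabarti et al. (2008). Appendix B.6 uses the minimax argument for hard-core distributions (Impagliazzo, 1995) and the truncation of real weights (Siegelmann and Sontag, 1994).

## B Theoretical contributions

### B.1 Proof technique and preliminaries

We rely on the following published results. All constructions except (T6) are used as polynomial-time algorithms.

**(T1) Expanders** (see, e.g., Dinur, 2007, and repeat edges). There is a constant $D_0$ such that every finite set carries a loopless multigraph of maximum degree at most $D_0$ in which each subset $A$ of at most half the vertices has at least $2|A|$ outgoing edges.

**(T2) Short PCPs** (Ben-Sasson and Sudan, 2008; Dinur, 2007). A 3-CNF formula with at most $N$ clauses can be mapped to one with at most $N\log^{\mathcal O(1)}N$ clauses. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates a constant fraction of the new clauses.

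**(T3) Short assignment testers** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). A satisfiable Boolean circuit $\Phi$ of size $t$ can be mapped to $t\log^{\mathcal O(1)}t$ tests. Each test reads $\mathcal O(1)$ bits of the input $y$ and of an auxiliary string $p$. If $\Phi(y)=1$, some $p$ passes all tests. For all $y$ and $p$, the fraction of failed tests is at least a constant times the relative Hamming distance from $y$ to $\Phi^{-1}(1)$.

**(T4) Routing** (Beneš, 1965). Every permutation of $\{0,1\}^\lambda$ is a product $\beta_1\circ\dots\circ\beta_{2\lambda-1}$ of permutations, where $\beta_t$ can change only bit $j_t$ and $(j_t)=(1,2,\dots,\lambda,\dots,2,1)$. Hence a fixed circuit of size $\mathcal O(\ell\log\ell)$ with $\Theta(\ell\log\ell)$ control bits can apply any permutation to $\ell=2^\lambda$ data bits.

**(T5) Encodable codes** (Spielman, 1996). There are systematic binary codes of constant rate and constant relative distance with encoding circuits of linear size.

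**(T6) Sparse parity checks** (Gallager, 1963). There is $\delta_0>0$ such that, for all large multiples $m$ of 6, some $H\in\mathbb F_2^{(m/2)\times m}$ has at most three ones per column and no nonzero kernel vector of weight below $\delta_0m$.

**Sums of systems.** A system may use several variable matrices, which we place as diagonal blocks of $Z$. The *sum* of several systems on the same variables takes the disjoint union of their row indices and the disjoint union of their column indices. Pairs from different systems receive the predicate "true". Orders add, and so do the numbers of violated predicates.

### B.2 Proof of Theorem 2.2

For a graph $R$ and $T\subseteq V(R)$, let $\theta(R,T)$ be the least number of cliques of $R$ whose union contains $T$.

A *$D$-layout of order $m$* gives each vertex $z$ of $R$ a position $(r(z),s(z))\in[m]^2$, with at most $D$ vertices per position. It also specifies reflexive symmetric relations $\sim_1,\sim_2$ on $[m]$, in which each element is related to at most $D$ elements. Adjacent vertices $z,w$ must satisfy $r(z)\sim_1r(w)$ and $s(z)\sim_2s(w)$.

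**Lemma B.1 (Folding).** *Given $R$ with a $D$-layout of order $m$ and $T\subseteq V(R)$, one can construct a graph $G$ on $\mathcal O_D(m)$ vertices with $\operatorname{ecc}(G)=k_0+\theta(R,T)$, where $k_0$ does not depend on $T$.*

*Proof.* Color $V(R)$ so that distinct vertices receive distinct colors whenever their rows are within two steps of $\sim_1$ and their columns are within two steps of $\sim_2$. A greedy coloring $\chi$ needs at most $D^5$ colors.

Let $X$ and $Y$ be disjoint copies of $[m]\times[D^5]$, and put
$$x(z)=(r(z),\chi(z))\in X,\qquad y(z)=(s(z),\chi(z))\in Y,$$
$$B=\{(x(z),y(w)):z=w\text{ or }zw\in E(R)\}.$$
The map $z\mapsto(x(z),y(z))$ is injective. Call the pairs $(x(z),y(z))$ with $z\in T$ *required*.

The graph $G$ contains $X$, $Y$ and a twin $v'$ of every $v\in X\cup Y$. It is completed as follows.

- *Side edges.* Join distinct vertices of $X$ whose first coordinates are related by $\sim_1$. Do the same in $Y$ with $\sim_2$. Join each $v\in X\cup Y$ to $v'$.
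- *Apexes.* For each side edge, add a new vertex adjacent only to its two ends.
- *Cross edges.* For each $(x,y)\in B$, add $xy$ and $x'y'$. If $(x,y)$ is not required, also add $xy'$ and $x'y$.

There are $\mathcal O_D(m)$ side edges and hence $\mathcal O_D(m)$ vertices. Let $k_0$ be the number of side edges plus $|B|$.

A clique that contains an apex contains no other apex and no cross edge. A clique that contains an edge $x'y'$ lies within $\{x,x',y,y'\}$: it has no apex, the only neighbor of $x'$ among $X$ and its twins is $x$, and likewise for $y'$. Such a clique contains no second edge between twins. It contains no required edge either, since $xy'$ is absent when $xy$ is required.

Every cover therefore has at least $k_0$ cliques without a required edge. Conversely, $k_0$ cliques cover all edges that are not required. Take the apex triangles, the sets $\{x',y'\}$ for required pairs, and the sets $\{x,x',y,y'\}$ for the other pairs of $B$. Thus $\operatorname{ecc}(G)-k_0$ is the least number of cliques that cover the required edges.

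It remains to show that the required edges of a set $A\subseteq T$ lie in one clique of $G$ exactly when $A$ is a clique of $R$. If $A$ is a clique, then so is $\{x(z),y(z):z\in A\}$.

For the converse, suppose that the required edges of $z\ne w$ lie in one clique. Then $r(z)\sim_1r(w)$, $s(z)\sim_2s(w)$ and $(x(z),y(w))\in B$. So there are equal or adjacent vertices $z^*,w^*$ with $x(z^*)=x(z)$ and $y(w^*)=y(w)$. The vertices $z^*$ and $z$ have the same row and color, and
$$s(z^*)\sim_2s(w^*)=s(w)\sim_2s(z).$$
The coloring forces $z^*=z$. By symmetry $w^*=w$, so $zw\in E(R)$. ∎

*Proof of Theorem 2.2.* We construct a suitable pair $(R,T)$ in three steps.

**Step 1: bounding the occurrences.** For each row $i$ and column $j$ of $Z$, let
$$\mathcal U_i=\{(r,i):i\in I_r\},\qquad \mathcal V_j=\{(s,j):j\in J_s\},$$
and put an expander (T1) on each of these sets. Replace $Z_{ij}$ by copies $Z_{uv}$ with $(u,v)\in\mathcal U_i\times\mathcal V_j$. The predicate $\psi_{rs}$ now reads the copies $Z_{(r,i),(s,j)}$, so each copy occurs in exactly one original predicate. Add the constraint $Z_{uv}=Z_{\tilde uv}$ for each expander edge $u\tilde u$ and each $v$. Likewise add $Z_{uv}=Z_{u\tilde v}$ for each expander edge $v\tilde v$ and each $u$.

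We claim that the minimum number of violated constraints is still $\operatorname{cost}(\Psi)$. Consistent copies show that it is no larger. For the other direction, fix an assignment and a nonempty block $\mathcal U_i\times\mathcal V_j$. Let $p$ be the fraction of minority values in the block, and let $p_u$ and $p^v$ be the minority fractions within its row $u$ and its column $v$. For independent uniform $u,\tilde u,v,\tilde v$,
$$p\le\Pr[Z_{uv}\ne Z_{\tilde u\tilde v}]\le\Pr[Z_{uv}\ne Z_{\tilde uv}]+\Pr[Z_{\tilde uv}\ne Z_{\tilde u\tilde v}]\le2\,\mathbb E p^v+2\,\mathbb E p_u .$$
Multiply by $|\mathcal U_i||\mathcal V_j|$ and apply (T1) in every row and column. The number of minority copies is then at most the number of violated equalities in the block. Switching these copies to the majority repairs all those equalities and harms at most one predicate per copy. This proves the claim.

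Let $M$ be the new number of constraints. Each has at most $\max(q^2,2)$ variables, and each variable occurs in at most $1+2D_0$ constraints.

**Step 2: passing to cliques.** Let $F$ be the graph whose vertices are the pairs of a constraint and an assignment to its variables. Two vertices are adjacent if they disagree on a variable. A vertex is *bad* if its assignment violates its constraint.

The largest independent set without bad vertices has size $M-\operatorname{cost}(\Psi)$. The smallest vertex cover that contains all bad vertices therefore has size
$$\tau=|V(F)|-M+\operatorname{cost}(\Psi).$$

The vertices of $R$ are the vertices $w$ of $F$, the edges $e$ of $F$, and the incidences $(w,e)$. Make each set $K_w=\{w\}\cup\{(w,e):e\ni w\}$ a clique, and join each $e$ to its two incidences. Let $T$ consist of the edges, the incidences and the bad vertices.

Every clique of $R$ lies in some $K_w$ or in some pair $\{e,(w,e)\}$. If a cover of $T$ by these sets uses both pairs at $e$, replace $\{e,(w,e)\}$ by $K_w$. Afterwards the cover has exactly one pair per edge. The vertices $w$ whose $K_w$ is used then form a vertex cover that contains all bad vertices. Conversely, any such vertex cover extends to a cover of $T$ with one pair per edge. Hence
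$$\theta(R,T)=|E(F)|+\tau .$$
The number $M$ and the graphs $F$ and $R$ depend only on the frame.

**Step 3: the layout.** Place the predicate $\psi_{rs}$ and its variables at $(r,s)$. Place each equality constraint at the position of one of its variables. The vertices $w$ and $(w,e)$ inherit the position of the constraint of $w$, and $e$ inherits the position of one of its ends.

Write $r\approx\tilde r$ if $r=\tilde r$ or an expander edge joins $(r,i)$ and $(\tilde r,i)$ for some $i$. Define $\approx$ for columns in the same way. Each index is related to at most $1+qD_0$ indices. A constraint is within one step of its variables in both coordinates, so constraints that share a variable are within two steps. Taking "within two steps of $\approx$" for $\sim_1$ and $\sim_2$ gives a $D$-layout of order $m$, where $D$ depends only on $q$.

Apply Lemma B.1 and add isolated vertices to reach $n$. This gives the formula for $\operatorname{ecc}(G_\Psi)$.

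Changing $\psi_{rs}$ only changes which of its $2^{|I_r||J_s|}$ vertices $w$ belong to $T$. This affects only the edges $x(w)y(w)'$ and $x(w)'y(w)$. Let $V_{rs}$ be the set of their endpoints. Those on the side of $X$ have first coordinate $r$, and those on the side of $Y$ have first coordinate $s$. Properties 1–3 follow. ∎

### B.3 Proof of Theorem 2.3

We first show how to test a permutation with queries that do not depend on it.

**Lemma B.2 (Line test).** *There is a constant $\gamma_1\in(0,1]$ such that the following holds for each large power of two $\ell$. There are a power of two $L$ with $\ell\le L\le\ell\log^{\mathcal O(1)}\ell$ and sets $S_1,\dots,S_L$ of $\mathcal O(1)$ coordinates of a string $(u,v,p)$, where $u,v\in\{0,1\}^\ell$. For each permutation $\pi$ of $[\ell]$, one can compute tests on these fixed sets such that*

1. *if $v=u\circ\pi$, some $p$ passes all tests, and*
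2. *every $(u,v,p)$ fails at least $\gamma_1(L/\ell)\,d(v,u\circ\pi)$ tests.*

*Proof.* Encode the control bits of (T4) by (T5), and pad the codewords with zeros to length $\kappa\ell$, where $\kappa=\mathcal O(\log\ell)$ is an integer. Distinct codewords have relative distance at least a constant $\delta_1\in(0,1]$.

Let $\Phi$ be a circuit with input $(e,u^1,v^1,\dots,u^\kappa,v^\kappa)$ of length $3\kappa\ell$. It checks that $e$ is a codeword, that all $u^i$ agree, that all $v^i$ agree, and that the control bits encoded in $e$ route $u^1$ to $v^1$. It has size $\mathcal O(\ell\log\ell)$ and does not depend on $\pi$.

Apply (T3) to $\Phi$. In the resulting tests, substitute the codeword $e_\pi$ of $\pi$ for $e$, identify all $u^i$ with $u$, and identify all $v^i$ with $v$. The coordinates of $(u,v,p)$ that a test reads do not depend on $\pi$, and property 1 holds.

Now compare $(e_\pi,u,v,\dots,u,v)$ with any accepted string. If their codewords differ, the relative distance is at least $\delta_1/3$. Otherwise the accepted string repeats some pair $(\tilde u,\tilde u\circ\pi)$, and the relative distance is
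$$\frac{d(u,\tilde u)+d(v,\tilde u\circ\pi)}{3\ell}\ge\frac{d(v,u\circ\pi)}{3\ell}.$$
In both cases it is at least $\delta_1d(v,u\circ\pi)/(3\ell)$, so (T3) gives property 2. Finally, repeat the tests as evenly as possible until their number is a power of two and at least $\ell$. This at most halves the fraction of failed tests. ∎

*Proof of Theorem 2.3.*

**Step 1: a matrix of literals.** Apply (T2). Repeat the clauses as evenly as possible until there are exactly $\ell^2/4$, where $\ell\le\sqrt N\log^{\mathcal O(1)}N$ is a power of two that depends only on $N$. Repeat literals so that each clause has four. Give each clause four consecutive cells in a row of an $\ell\times\ell$ matrix $A$. A cell holds a proposed value for the variable of its literal. Let $\operatorname{viol}(A)$ count the clauses that are violated by their own cells.

Put an expander (T1) on the cells of each variable. Split the union of these expanders greedily into $2D_0$ matchings, and let $\pi_h$ be the permutation of the cells that swaps the pairs of matching $h$.

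If $\varphi$ is satisfiable, some $A$ has $\operatorname{viol}(A)=0$ and $A=A\circ\pi_h$ for all $h$. For an arbitrary $A$, giving each variable its majority value changes at most $\sum_hd(A,A\circ\pi_h)$ cells. So if $\varphi$ is unsatisfiable, every $A$ satisfies
$$\operatorname{viol}(A)+\sum_hd(A,A\circ\pi_h)\ge\gamma_2\ell^2\tag{B.1}$$
for a constant $\gamma_2>0$.

**Step 2: routing along lines.** Each $\pi_h$ factors as $\pi_{h1}\circ\pi_{h2}\circ\pi_{h3}$, where the outer factors keep every cell in its row and the middle factor keeps every cell in its column. This is the classical three-stage routing. To obtain it, join the source row and the target row of each cell in a bipartite multigraph. This multigraph is $\ell$-regular, so it has a proper edge coloring with $\ell$ colors. Move each cell to the column named by its color, then to its target row, and then to its target.

Introduce new matrices $A_{h1},A_{h2}$, and let $A_{h0}$ and $A_{h3}$ both denote $A$. The intended relations are $A_{ht}=A_{h,t-1}\circ\pi_{ht}$ for $t=1,2,3$. They can be met whenever $A=A\circ\pi_h$. For all assignments, the triangle inequality gives
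$$d(A,A\circ\pi_h)\le\sum_{t=1}^3d(A_{ht},A_{h,t-1}\circ\pi_{ht}).\tag{B.2}$$

**Step 3: the systems.** Take $L$ from Lemma B.2, and fix a map $i:[L]\to[\ell]$ that takes each value $L/\ell$ times.

For a stage $(h,t)$ that preserves rows, add a matrix whose rows hold the auxiliary strings $p$. Define a system of order $L$ whose predicate $(r,s)$ applies test $s$ to row $i(r)$ of $A_{h,t-1}$, of $A_{ht}$ and of the auxiliary matrix. The test is the one for the permutation that $\pi_{ht}$ induces on this row.

The rows that this predicate reads depend only on $r$. The columns depend only on $s$, because $S_s$ is the same for every permutation. The system is therefore rectangular. Summing Lemma B.2 over $r$ shows that at least
$$\gamma_1(L/\ell)^2\,d(A_{ht},A_{h,t-1}\circ\pi_{ht})$$
predicates are violated. For a stage that preserves columns, use the transposed construction.

In one further system, predicate $(r,s)$ checks the clause that contains the cell $(i(r),i(s))$ of $A$. It has $4(L/\ell)^2\operatorname{viol}(A)$ violations.

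Let $\Psi$ be the sum of these $6D_0+1$ systems. Its order is $m=(6D_0+1)L$, its arity is constant, and its frame depends only on $N$. If $\varphi$ is satisfiable, all predicates can be met. Otherwise (B.1) and (B.2) give $\operatorname{cost}(\Psi)\ge\gamma_1\gamma_2L^2=\Omega(m^2)$. ∎

### B.4 Proof of Theorem 2.4

**The gap version.** Take $\Psi$ from Theorem 2.3, and denote its gap constant by $\gamma_3\le1$. Let $K$ be the constant of Theorem 2.2 for arity $q+1$. If $c$ is large enough, then $t=\lfloor n/(Km)\rfloor\ge1$.

Repeat every row index and every column index $t$ times. The order becomes $tm\ge n/(2K)$, and the cost is multiplied by $t^2$. Put $\gamma=\gamma_3/(4K^2)$ and $\Delta=\lceil\gamma n^2\rceil\le(tm)^2$. The cost is now $0$ if $\varphi$ is satisfiable and at least $\Delta$ otherwise.

Fix a set $E$ of $\Delta$ index pairs. Add one new row to every $I_r$ and one new column to every $J_s$, and let $f$ be the variable at their intersection. Replace $\psi_{rs}$ by
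$$(f=0\text{ and }\psi_{rs})\quad\text{or}\quad(f=1\text{ and }(r,s)\notin E).$$
The new cost is the minimum of the old cost and $\Delta$, so it is exactly $0$ or exactly $\Delta$. The frame depends only on $N$ and $n$. Theorem 2.2 completes the proof.

**The exact version.** Pad $\varphi$ to $2^\lambda=\Theta(N)$ literal slots, four per clause. Index the slots by $w\in\{0,1\}^\lambda$ so that those of a clause differ only in the last two bits. Let $\pi$ cycle through the slots of each variable. Then $\varphi$ is satisfiable exactly when some $A:\{0,1\}^\lambda\to\{0,1\}$ satisfies all clauses and $A=A\circ\pi$.

Let $\varrho$ be the left rotation of bit strings. In (T4), write $\beta_t=\varrho^{1-j_t}\beta'_t\varrho^{j_t-1}$, where $\beta'_t$ can change only the first bit. With $j_{2\lambda}=1$, we get
$$\pi=\pi_1\circ\dots\circ\pi_{2\lambda-1},\qquad\pi_t=\beta'_t\varrho^{j_t-j_{t+1}}.$$
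Each $\pi_t$ rotates by at most one place and may then flip the first bit. Impose the constraints $A_t(w)=A_{t-1}(\pi_t(w))$, where $A_0$ and $A_{2\lambda-1}$ both denote $A$.

Split $w=(w',w'')$ with $|w''|=\lceil(\lambda+\log\lambda)/2\rceil$. Index the variable $A_t(w)$ and its constraint by row $(t,w')$ and column $w''$. The first part of $\pi_t(w)$ is one of at most four strings determined by $(t,w')$. Its second part is one of at most five strings determined by $w''$. These constraints are therefore rectangular, and so are the clause constraints. After padding with trivial predicates, their sum has constant arity and order $\mathcal O(\sqrt{\lambda2^\lambda})$. Theorem 2.2 again completes the proof. ∎

### B.5 Proof of Theorem 3.1 and Corollary 3.2

**The code.** Take $H$ from (T6), and let
$$\mathcal C=\{H^TA+BH:\ A\in\mathbb F_2^{(m/2)\times m},\ B\in\mathbb F_2^{m\times(m/2)}\}.$$
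Its dual is $\mathcal C^\perp=\{w:Hw=0,\ wH^T=0\}=\ker H\otimes\ker H$, which has dimension at least $m^2/4$. Hence $|\mathcal C|\le2^{3m^2/4}$. A nonzero $w\in\mathcal C^\perp$ has at least $\delta_0m$ nonzero rows, each of weight at least $\delta_0m$. Its weight $|w|$ is thus at least $\delta_0^2m^2$.

Draw a uniform sign $\sigma$. If $\sigma=+1$, let $z\in\mathbb F_2^{m\times m}$ be uniform. If $\sigma=-1$, let $z$ be a uniform element of $\mathcal C$ with each entry flipped independently with probability $0.01$. Write $\mathbb E_+$ and $\mathbb E_-$ for the conditional expectations.

Clearly $\mathbb E_-d(z,\mathcal C)\le0.01m^2$. A Hamming ball of radius $0.03m^2$ has at most $2^{m^2/5}$ points. A uniform $z$ is therefore this close to $\mathcal C$ with probability at most $2^{-m^2/20}$, and $\mathbb E_+d(z,\mathcal C)\ge0.02m^2$ for large $m$.

Given $\sigma$, the distance is a 1-Lipschitz function of $m^2$ independent bits, namely the entries of $z$ or the flips. Its conditional variance is at most $m^2$ by the Efron–Stein inequality.

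**The distribution.** Fix an integer $\kappa$ with $2(1-2^{-8})^\kappa\le\delta_0^2/2$. Draw *shares* $z^1,\dots,z^\kappa\in\mathbb F_2^{m\times m}$ uniformly subject to $\sum_tz^t=z$. On variable matrices $X^1,\dots,X^\kappa,A,B$, let $\Psi$ be the sum of the $\kappa+1$ systems of order $m$ with predicates
$$X^t_{ij}=z^t_{ij}\quad(t=1,\dots,\kappa),\qquad\sum_tX^t_{ij}=(H^TA+BH)_{ij}.$$
Each of the first $\kappa$ systems has arity 1. In the last system, predicate $(i,j)$ reads row $i$ of each $X^t$ and of $B$, and at most three rows of $A$ determined by $i$. The columns behave symmetrically, so this system has arity $\kappa+4$.

For fixed $A$ and $B$, the least number of violations at a cell $(i,j)$ is $0$ if $z_{ij}=(H^TA+BH)_{ij}$ and $1$ otherwise. Hence $\operatorname{cost}(\Psi)=d(z,\mathcal C)$.

Let $m=\Theta(n)$ be the largest multiple of 6 for which Theorem 2.2 applies with $n$ vertices. Define $P_n$ as the law of $G_\Psi$ with its vertices in uniformly random order. By the estimates above,
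$$\eta=\bar\eta+\alpha\sigma+\zeta,\qquad\mathbb E[\zeta\mid\sigma]=0,\qquad\mathbb E\zeta^2\le16/n^2,\tag{B.3}$$
where $\bar\eta=\mathbb E\eta$ and $0.02m^2/n^2\le\alpha\le1$. In particular, $\operatorname{Var}(\eta)\ge\alpha^2=\Omega(1)$.

**A random cut.** Cut the sequence of rows after an independent $\operatorname{Bin}(n,1/2)$ number of rows. Each vertex is then *early* or *late*, independently and with equal probability.

Each bit $z^t_{ij}$ affects only adjacencies within a set $V_{rs}$ of at most 8 vertices. Call the bit early if all these vertices are early, and late if all are late. Early bits do not affect the rows after the cut, and late bits do not affect the rows before it.

Call a cell $(i,j)$ *hidden* if its $\kappa$ bits include an early one and a late one. By property 3 of Theorem 2.2, the sets of these bits are disjoint. A cell therefore fails to be hidden with probability at most $\delta_0^2/2$. By the same property, these events are independent for two cells in different rows and different columns. The number of cells that are not hidden thus has variance at most $2m^3$. By Chebyshev's inequality, it is below $\delta_0^2m^2$ with probability $1-\mathcal O(1/n)$.

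Fix an order and a cut with this property. They are independent of $\sigma$ and the shares. By the minimum weight of $\mathcal C^\perp$, the restriction $w\mapsto\tilde w$ to the hidden cells is injective on $\mathcal C^\perp$.

**The correlation bound.** Let $g$ have $\mu$ bits of memory. We may clip $g$ to $[0,1]$, since this does not increase its error. From each hidden cell, select one early and one late bit, and collect them in vectors $u$ and $v$. Let $\xi$ denote all other share bits. For fixed $\xi$,
$$g=\sum_\omega f_\omega(u)\,g_\omega(v).$$
Here $\omega$ ranges over the at most $2^\mu$ states at the cut, $f_\omega$ is the indicator of reaching $\omega$, and $0\le g_\omega\le1$.

Given $\sigma=+1$, all share bits are independent and uniform. Given $\sigma=-1$, their density with respect to the uniform law is
$$\sum_{w\in\mathcal C^\perp}0.98^{|w|}(-1)^{\langle w,z\rangle}.$$
For fixed $\xi$, we have $(-1)^{\langle w,z\rangle}=\pm(-1)^{\langle\tilde w,u\rangle}(-1)^{\langle\tilde w,v\rangle}$. Writing hats for Fourier coefficients, we obtain
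$$\begin{aligned}|\mathbb E_-g-\mathbb E_+g|&\le0.98^{\delta_0^2m^2}\,\mathbb E_\xi\sum_\omega\sum_{w\in\mathcal C^\perp\setminus\{0\}}|\hat f_\omega(\tilde w)|\,|\hat g_\omega(\tilde w)|\\&\le0.98^{\delta_0^2m^2}\,\mathbb E_\xi\sum_\omega\|f_\omega\|_2\\&\le0.98^{\delta_0^2m^2}\,2^{\mu/2}.\end{aligned}$$
The second step uses injectivity, the Cauchy–Schwarz inequality and Parseval's identity. The third uses $\sum_\omega\|f_\omega\|_2^2=1$.

For $\mu\le\delta_0^2m^2/50$, the bound is $2^{-\Omega(n^2)}$. Averaging over orders and cuts gives $|\mathbb E[\sigma g]|=\mathcal O(1/n)$. By (B.3),
$$\operatorname{err}_{P_n}(g)\ge\operatorname{Var}(\eta)-2\,\mathbb E[g(\eta-\bar\eta)]\ge\operatorname{Var}(\eta)-2|\mathbb E[\sigma g]|-8/n .$$
This proves Theorem 3.1. ∎

*Proof of Corollary 3.2.* The rectifier is 1-Lipschitz in both norms. All states therefore have norm at most $3n^2\Lambda\rho^{n^2}$, and the output is $\Lambda\rho^{n^2}$-Lipschitz in any intermediate state.

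After each row, round every coordinate down to a multiple of $(an^2\Lambda\rho^{n^2})^{-1}$. States are nonnegative, so the norm bound persists. The $n$ roundings change the output by at most $1/n$ in total. After clipping to $[0,1]$, they change the error by at most $2/n$. The rounded predictor has $\mathcal O\big(a(\log(an\Lambda)+n^2\log\rho)\big)$ bits of memory, so Theorem 3.1 applies. ∎

### B.6 Proof of Theorem 3.3 and Corollary 3.4

**A hard distribution.** Let $N$ be large and such that satisfiability has no circuit of size $2^{\delta N}$. Denote the constants of Theorem 2.4 by $c_1$ and $\gamma$, and put $n=\lceil\sqrt N\log^{c_1}N\rceil$ and $t=\lfloor2^{\delta N/4}\rfloor$.

Let $\mathcal H\subseteq\mathcal G_n$ contain all graphs with ECCN $k$ or $k+\lceil\gamma n^2\rceil$. On $\mathcal H$ we can write $\eta=\eta_0+\alpha\sigma$, where $\sigma(G)\in\{-1,1\}$ and $2\gamma\le\alpha\le1/2$. We claim that some distribution $Q$ on $\mathcal H$ satisfies
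$$\mathbb E_Q[\sigma\Gamma]\le1/t\tag{B.4}$$
for every $\pm1$-valued Boolean circuit $\Gamma$ of size at most $t$.

Suppose not. By the minimax theorem, some distribution over these circuits has $\mathbb E[\sigma(G)\Gamma(G)]>1/t$ for every $G\in\mathcal H$. By Hoeffding's inequality, the majority of $2n^2t^2+1$ independent draws errs on a given $G$ with probability at most $e^{-n^2}$. Some such majority is therefore correct on all of $\mathcal H$. Composed with the reduction, it decides satisfiability with size $\mathcal O(n^2t^3)+N^{\mathcal O(1)}<2^{\delta N}$, a contradiction.

Relabeling the vertices preserves $\mathcal H$, $\sigma$ and circuit size. Averaging $Q$ over all relabelings thus gives an exchangeable $Q_n$ that satisfies (B.4). Constant circuits show that $|\mathbb E\sigma|\le1/t$, so $2\gamma^2\le\operatorname{Var}_{Q_n}(\eta)\le\alpha^2$. Put $\varepsilon_0=\gamma^2$ and $c=2c_1+1$. Then $S=2^{o(N)}$.

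**Simulating a network.** Unroll $g$ into an acyclic network. As $S\ge n^2$, it has $T=\mathcal O(S^2)$ gates with $\mathcal O(S)$ inputs each. All gate values have magnitude at most $2^{\mathcal O(ST)}$.

Round the parameters and gate values to $p$ binary places. Each gate multiplies the largest earlier error by at most $2^{\mathcal O(S)}$ and adds at most $2^{\mathcal O(ST)-p}$. Some $p=\mathcal O(ST)$ therefore gives a predictor $\tilde g$ with $|\tilde g-g|\le1/S$. Computing $\tilde g$ and comparing it with any fixed threshold takes a Boolean circuit of size $S^{\mathcal O(1)}\le t$.

**The error.** Let $f$ be $(\tilde g-\eta_0)/\alpha$ clipped to $[-1,1]$. It is the average of $2\cdot\mathbb 1[\tilde g>\eta_0+\alpha\tau]-1$ over uniform $\tau\in(-1,1)$. Hence (B.4) gives $\mathbb E[\sigma f]\le1/t$, and
$$\mathbb E(f-\sigma)^2\ge1-2/t .$$
Clipping $g$ to $[\eta_0-\alpha,\eta_0+\alpha]$ does not increase its error, and the result is within $1/S$ of $\eta_0+\alpha f$. It follows that
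$$\operatorname{err}_{Q_n}(g)\ge\alpha^2(1-2/t)-2/S\ge\operatorname{Var}_{Q_n}(\eta)-3/S .$$
This proves Theorem 3.3. ∎

*Proof of Corollary 3.4.* Given $M$ graphs, take one unit for each prefix of their input strings. This needs at most $1+Mn^2$ units. Let $h^0$ be the indicator of the empty prefix, keep that unit at $0$ afterwards, and set
$$h^i_{u1}=(h^{i-1}_u+x_i-1)_+,\qquad h^i_{u0}=(h^{i-1}_u-x_i)_+ .$$
By induction, $h^i_u$ is the indicator of $u=x_1\dots x_i$. The output weights can therefore assign arbitrary labels in $[0,1]$ to the $M$ graphs. Taking all graphs proves the first claim.

For the second claim, take a large $n$ from Theorem 3.3. An $\varepsilon_0$-adequate class must have $a>S$. It then realizes every binary labeling of $M=\lfloor(S-1)/n^2\rfloor$ graphs.

Draw inputs uniformly from these graphs, with a uniformly random binary labeling. A learner with at most $M/2$ samples misses at least half of the labels, so its expected error is at least $1/8$. The error is at most $1$. For some labeling it therefore exceeds $1/16$ with probability at least $1/15$, although the class contains a network of error $0$. Hence $M_L(1/16,1/16)>M/2$. Increasing $c$ by one gives the stated bounds. ∎
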